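# A STRONGLY POLYNOMIAL BOUND FOR DESCENT ALONG EDGE DIRECTIONS FROM THE CENTRE OR THE TOP OF A POLYTOPE

Claude

*Autonomous unpublished manuscript*

Yu and Li [1] search a polytope

$$X=\{x\in R^n \mid s_i(x)=(a^i)^Tx-\alpha_i\geqslant 0,\ i=1,\cdots,m\}$$

along positive bases of its local feasible cones. Such a basis at an extreme point, degenerate or not, consists of the directions of the edges there. We ask how many descent moves along edge directions are needed to minimize a linear function $f$. The estimates known for searches of this kind depend on the angles between the constraints [2, 3], and polynomial bounds for edge paths on general polytopes involve similar quantities [4]. In terms of $n$ and $m$ alone, the best published bounds known to us are the quasi-polynomial ones for monotone edge paths [5].

We prove that, for arbitrary real data and $f$ not constant on any edge, **$O(nm^6\log^2m)$ descent moves lead to the exact optimum from the highest extreme point, and from any well-centred point.** From an arbitrary feasible point the same bound holds if at most $n-1$ early moves may ascend. Already for $n=4$, descent from the highest extreme point can require $m^{1/3}/20$ moves. A move may start anywhere in $X$ and may stop before the boundary, and the optimum is used in choosing it. So we obtain neither a bound on the graph diameter nor a new algorithm for linear programming.

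The passage from the highest to the lowest extreme point is the subject of the strict monotone Hirsch conjecture [6]. No polynomial bound is known for it, and every shadow path can have exponentially many edges [7]. Following the central path can also take exponentially many steps [8]. Natura [9] obtained a strongly polynomial monotone bound by keeping the maximal step of the simplex method and admitting all circuit directions. We keep its directions and free the step length.

The trapped constraints and the extrapolation in § 2 are adapted from [9]. There they produce circuits; here they shorten the parameter range of a random shadow path, which then supplies a true edge. The use of such paths and of their Euclidean length is motivated by [4, 10, 11], and the counting in § 3 is a potential argument of the kind introduced in [12].

## § 1. The Edge Directions at a Feasible Point

Throughout, $X$ is bounded and has interior points, $n\geqslant2$, and all $a^i\ne0$. The constants in $O(\cdot)$ are absolute. For an affine function $h$ we write $h[d]=h(x+d)-h(x)$. The *oscillation* of a function on a set is its maximum minus its minimum.

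**Definition 1.** *An edge direction is any real multiple of an edge vector of $X$. A move is a passage from $x\in X$ to $x+d\in X$, where $d$ is an edge direction. It is a descent move if $f[d]<0$. A succession of moves is called a chain, and a succession of descent moves a descent chain.*

We shall often cut a face of $X$ by one half-space. Any edge of the resulting polytope which does not lie in the cutting hyperplane is part of an edge of $X$.

**Lemma 1.** *Let $Q$ be a polytope with $1\leqslant\dim Q\leqslant n$ and with diameter at most $6$ in some Euclidean norm $|\cdot|$. Let $\theta$ and $g$ be affine, and let the oscillation of $\theta$ on $Q$ be at most $W$, where $W\geqslant1$. Let $0<\varepsilon\leqslant1$ and $0<\lambda_0<\lambda_1$. Then there is a linear function $\xi$, of oscillation at most $\varepsilon$ on $Q$, such that the minimum points on $Q$ of*

$$\theta+\xi+\lambda g\qquad(\lambda_0\leqslant\lambda\leqslant\lambda_1)$$

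*form a path of edges, possibly a single vertex, along which $g$ strictly decreases, and whose length $\ell$ satisfies*

$$\ell\leqslant24\sqrt{nW\varepsilon^{-1}\log(\lambda_1/\lambda_0)}.\tag{1}$$

*Proof* We work in the affine hull of $Q$ and identify affine functions with their gradients. Take $\xi$ Gaussian with mean zero and covariance $\sigma^2I$, where $\sigma=\varepsilon/(12\sqrt n)$. Let $\pi_\lambda$ be the density of $\theta+\xi+\lambda g$.

For a vertex $w$, let $N_w$ be the cone of gradients minimized at $w$. For an edge $e=[w,w']$ put

$$N_e=N_w\cap N_{w'},\qquad \gamma_e=\frac{|g[w'-w]|}{|e|},\qquad \rho_e(\lambda)=\int_{N_e}\pi_\lambda,$$

the last being a surface integral. Almost surely, the segment of gradients begins and ends inside vertex cones and meets the walls $N_e$ only transversally and in their relative interiors. The minimum points then form an edge path on which $g$ strictly decreases. By a change of variables, the parameter at which $e$ is traversed has density $\gamma_e\rho_e(\lambda)$. Hence

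$$E\ell=\sum_e\int_{\lambda_0}^{\lambda_1}|e|\,\gamma_e\rho_e\,d\lambda.\tag{2}$$

The outer unit normal of $N_w$ on $N_e$ is $(w-w')/|e|$. Fix $w_0\in Q$. The divergence theorem and the formula $\nabla\pi_\lambda=-\sigma^{-2}\xi\,\pi_\lambda$ give

$$\sum_e|e|\,\rho_e(\lambda)=\sum_w\Big\langle w-w_0,\int_{N_w}\nabla\pi_\lambda\Big\rangle\leqslant\frac{6E|\xi|}{\sigma^2}\leqslant\frac{72n}{\varepsilon}.\tag{3}$$

If $e$ is traversed at the parameter $\lambda$, then $\theta+\xi+\lambda g$ is constant on $e$, so $\theta+\xi$ increases along it by $\lambda|e|\gamma_e$. The total increase is at most $W+6|\xi|$. Therefore

$$\sum_e\int_{\lambda_0}^{\lambda_1}\lambda|e|\,\gamma_e^2\rho_e\,d\lambda\leqslant W+\frac\varepsilon2\leqslant2W.\tag{4}$$

By the Cauchy–Schwarz inequality, (2)–(4) yield $(E\ell)^2\leqslant144nW\varepsilon^{-1}\log(\lambda_1/\lambda_0)$. Thus (1) holds with probability at least $1/2$. Since $E|\xi|^2\leqslant n\sigma^2$, we have $6|\xi|\leqslant\varepsilon$ with probability at least $3/4$. Some $\xi$ has all the required properties. Q.E.D.

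**Lemma 2.** *Put $M_0=2100m\sqrt n$. Suppose that $y\pm z\in X$, and that $\varphi$ is linear with $\varphi(z)>0$. Then there is an edge direction $d$ with $y\pm d\in X$ and $\varphi(d)\geqslant\varphi(z)/M_0$.*

*Proof* Let $Y$ be the smallest face containing $y$, and let $I=\{i\mid s_i(y)>0\}$. Define

$$\psi(p)=\frac1m\sum_{i\in I}\frac{s_i(p)}{s_i(y)},\qquad |d|=\frac1m\Big(\sum_{i\in I}\frac{s_i[d]^2}{s_i(y)^2}\Big)^{1/2}.$$

Since $Y$ is bounded, $|\cdot|$ is a norm on the vectors parallel to $Y$. On $Y$ we have $|p-p'|\leqslant\psi(p)+\psi(p')$. So $Q=\{p\in Y\mid\psi(p)\leqslant3\}$ has diameter at most $6$. It contains $y\pm z$, because $\psi\geqslant0$ on $X$ and $\psi(y)\leqslant1$. Scale $\varphi$ to have oscillation $1$ on $Q$; then $\varphi(z)\leqslant1/2$.

Apply lemma 1 with $\theta=\psi-15\varphi$, $g=\varphi$, $W=18$, $\varepsilon=1/2$ and $1\leqslant\lambda\leqslant29$. We get a path of length at most $300\sqrt n$, whose points minimize $\psi+\xi+\tau\varphi$ with $|\tau|\leqslant14$. A vertex $p^0$ belonging to $\tau=0$ has $\psi(p^0)\leqslant3/2$.

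If the path meets the hyperplane $\psi=3$, follow it from $p^0$ to the first vertex $p$ in that hyperplane. The minimality of $p$ gives

$$14|\varphi(p)-\varphi(p^0)|\geqslant3-\tfrac32-\tfrac12=1.$$

Otherwise take the whole path. The oscillation of $\psi+\xi$ is at most $7/2$, so the values of $\varphi$ at the two ends are within $1/4$ of $\max_Q\varphi$ and $\min_Q\varphi$ respectively.

In both cases $\varphi$ changes by at least $1/14$ along parts of edges of $X$. One of these parts, suitably oriented, satisfies $\varphi(e)\geqslant|e|/(4200\sqrt n)$. Its positive multiple $d$ with $|d|=1/m$ has the required properties. Q.E.D.

**Lemma 3.** *Put $\Lambda=(3M_0)^{m+1}$, so that $\log\Lambda=O(m\log m)$. For any $x,p\in X$ there are edge directions $d^1,\cdots,d^n$ such that*

$$\frac{p-x}{\Lambda}=\sum_{j=1}^nd^j,\qquad x+\sum_{j\in J}d^j\in X\quad\text{for every }J\subset\{1,\cdots,n\}.\tag{5}$$

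*Proof* Let $D$ be the set of edge directions $d$ with $x+d\in X$. It is compact and contains $0$. It suffices to show that $(p-x)/\Lambda\in\operatorname{conv}D$. Indeed, Carathéodory's theorem then writes this vector as a convex combination of $0$ and $n$ elements of $D$, and the weighted terms satisfy (5). By separation, we need only find, for each linear $\varphi$ with $\varphi(p-x)>0$, some $d\in D$ with $\varphi(d)\geqslant\varphi(p-x)/\Lambda$.

Suppose that $x+z\in X$ and $\varphi(z)>0$; at first $z=p-x$. Put

$$S(z)=\{i\mid |s_i[z]|\leqslant s_i(x)\}.$$

Apply lemma 2 to the point $x+z/2$ and the vector $z/2$, and multiply the resulting direction by $2/3$. This gives an edge direction $d$ with

$$\varphi(d)\geqslant\frac{\varphi(z)}{3M_0},\qquad |s_i[d]|\leqslant\tfrac23s_i(x+z/2)\leqslant s_i(x)\quad(i\in S(z)).$$

If $d\in D$, we stop. Otherwise let $z'$ be the last point of the segment from $z$ to $d$ for which $x+z'\in X$. Some constraint is active at $x+z'$ and violated at $x+d$. Its index belongs to $S(z')$ but not to $S(z)$. By convexity, $S(z)\subset S(z')$ and $\varphi(z')\geqslant\varphi(z)/(3M_0)$. We replace $z$ by $z'$ and repeat. There are at most $m$ replacements, so the direction at which we stop is as required. Q.E.D.

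## § 2. The Trapped Constraint and the Steep Descent Edge

In this section and the next, $f$ is linear and has a unique minimum point $v$ on $X$. We put $g=f-f(v)$.

Lemma 2 gives no control of the sign of $f[d]$. Lemma 1 does, but it pays for every order of magnitude through which $g$ falls. The following construction turns a large fall of $g$ into progress that can occur only $m$ times.

**Definition 2.** *Let $K\geqslant1$. The constraint $j$ is $K$-trapped at $w\in X$ if $s_j(w)\leqslant Ks_j(v)$.*

**Lemma 4.** *Suppose that the constraints in a set $T$ are $K$-trapped at $w$, that $\varepsilon>0$, and that $p\in X$ satisfies $g(p)<(\varepsilon/K)g(w)$. Then there are $w^+\in X$ and $j\notin T$ such that $s_j(w^+)=0$ and*

$$h(w^+)\leqslant h(p)+\varepsilon h(v)\tag{6}$$

*for every affine function $h$ which is nonnegative on $X$.*

*Proof* For $0\leqslant\mu\leqslant\varepsilon/K$ consider

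$$p_\mu=\frac{p-\mu w+\mu Kv}{1-\mu+\mu K}.$$

The denominator is at least $1$, and each $s_j(p_\mu)$ has the sign of

$$s_j(p)+\mu\,(Ks_j(v)-s_j(w)).$$

For $j\in T$ this is never negative. At $\mu=\varepsilon/K$ we have $g(p_\mu)<0$, so $p_\mu\notin X$. Let $w^+=p_\mu$ for the largest $\mu$ with $p_\mu\in X$. Some constraint is active at $w^+$ and violated for larger $\mu$, and it cannot belong to $T$. Finally, $h(w^+)\leqslant h(p)+\mu Kh(v)$, which gives (6). Q.E.D.

**Lemma 5.** *There is a number $M=M(n,m)\geqslant1$, with $M=O(m^2\sqrt{n\log m})$, having the following property. Let $|\cdot|$ be a Euclidean norm and $\psi$ an affine function such that*

$$|p-p'|\leqslant\psi(p)+\psi(p')\quad(p,p'\in X),\qquad \psi(v)\geqslant4\min_X\psi>0.$$

*Then some edge direction $d$ satisfies $f[d]<0$ and $\psi[d]\geqslant|d|/M$.*

*Proof* Scale $\psi$ and the norm together so that $\psi(v)=1$, and put $\varepsilon=1/(20m)$. We proceed in stages $k=0,1,\cdots$. At stage $k$ we have a set $T$ of $k$ constraints and a point $w\in X$ such that

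$$\psi(w)\leqslant\tfrac14+5k\varepsilon,\qquad s_j(w)\leqslant Ks_j(v)\quad(j\in T),\qquad K=(3m/\varepsilon)^k.\tag{7}$$

At stage $0$, $w$ is a minimum point of $\psi$. Since $k\leqslant m$, we always have $\psi(w)\leqslant1/2$. Hence $w\ne v$, and at each stage we may scale $g$ so that $g(w)=1$.

Let $Y$ be the face of $X$ on which $s_j=0$ for all $j\in T$ with $s_j(v)=0$. It contains $w$ and $v$. Put

$$\theta(p)=\psi(p)+\frac{\varepsilon}{mK}\sum_{j\in T,\ s_j(v)>0}\frac{s_j(p)}{s_j(v)}.$$

Then $\theta\geqslant\psi$ on $X$, $\theta(w)\leqslant\psi(w)+\varepsilon$, and $\theta(v)\leqslant1+\varepsilon$.

*Case* (i). Some $p\in Y$ satisfies

$$\theta(p)\leqslant2,\qquad g(p)<\varepsilon/K,\qquad \psi(p)\leqslant\psi(w)+4\varepsilon.\tag{8}$$

The first inequality and the definition of $Y$ give $s_j(p)\leqslant(2mK/\varepsilon)s_j(v)$ for all $j\in T$. Take $w^+$ from lemma 4. By (6),

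$$\psi(w^+)\leqslant\psi(w)+5\varepsilon,\qquad s_j(w^+)\leqslant(3mK/\varepsilon)\,s_j(v)\quad(j\in T).$$

Moreover, a constraint outside $T$ is active at $w^+$, and so is trapped there. Adding it to $T$, we obtain (7) for stage $k+1$.

Case (i) can occur at most $m$ times. Thus at some stage we come to the other case.

*Case* (ii). No point of $Y$ satisfies (8). The polytope $Q=\{p\in Y\mid\theta(p)\leqslant3\}$ contains $w$ and $v$ and has diameter at most $6$. Apply lemma 1 to $Q,\theta,g,\varepsilon$, with

$$W=3,\qquad\lambda_0=\varepsilon,\qquad\lambda_1=3K/\varepsilon.$$

By (7), $\log(\lambda_1/\lambda_0)=O(m\log m)$. The path therefore has length $\ell=O(m\sqrt{n\log m})$.

Let $p$ be a point of the path belonging to the parameter $\lambda$. Comparison with $v$ gives

$$\theta(p)+\lambda g(p)\leqslant\theta(v)+\varepsilon\leqslant2.\tag{9}$$

So the path avoids the hyperplane $\theta=3$ and runs along edges of $X$.

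For its first point $p^0$, comparison with $w$ gives

$$\psi(p^0)\leqslant\theta(w)+\lambda_0+\varepsilon\leqslant\psi(w)+3\varepsilon.$$

By (9), its last point $p^1$ has $\theta(p^1)\leqslant2$ and $g(p^1)\leqslant2/\lambda_1<\varepsilon/K$. Since (8) fails, $\psi(p^1)>\psi(w)+4\varepsilon$.

Thus $\psi$ rises by more than $\varepsilon$ along a path of length $\ell$, on every edge of which $f$ decreases. One of its edge vectors satisfies $\psi[d]\geqslant\varepsilon|d|/\ell$, and $\ell/\varepsilon=O(m^2\sqrt{n\log m})$. Q.E.D.

## § 3. An Algorithm Model

**Definition 3.** *Put $\bar s_i=\max_Xs_i$. The centrality and the potential of an interior point $q$ are*

$$\delta(q)=\min_i\frac{s_i(q)}{\bar s_i},\qquad B(q)=\sum_{i=1}^m\log\frac{s_i(q)}{\bar s_i}.$$

*We also write*

$$\psi_q(p)=\sum_{i=1}^m\frac{s_i(p)}{s_i(q)},\qquad |d|_q=\Big(\sum_{i=1}^m\frac{s_i[d]^2}{s_i(q)^2}\Big)^{1/2}.$$

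Clearly $m\log\delta(q)\leqslant B(q)\leqslant0$. If we choose one maximum point of each $s_i$, their average $o$ has $\delta(o)\geqslant1/m$.

The iterate has to approach the boundary. We therefore measure the potential at an auxiliary point $q$, which is its image under a dilation about $v$.

**Definition 4.** *(the Algorithm Model)* *Given $v$ and an interior point $x_0$, perform the following steps, in which the relation $x=v+t(q-v)$ is maintained.*

Step 1 *Set $x:=q:=x_0$, $t:=1$ and $\tau:=1/(8m)$.*

Step 2 *If $t\leqslant1/\Lambda$, go to step 5.*

Step 3 *If $\psi_q(v)\geqslant4m$, choose an edge direction $d$ with*

$$f[d]<0,\qquad |d|_q=\frac1{2M},\qquad \psi_q[d]\geqslant\frac1{2M^2},\tag{10}$$

*set $q:=q+d$ and $x:=x+td$, and return to step 2.*

Step 4 *If $\psi_q(v)<4m$, set $q:=q+\tau(q-v)$ and $t:=t/(1+\tau)$, leave $x$ unchanged, and return to step 2.*

Step 5 *Apply lemma 3 at $v$, with $p=v+\Lambda t(q-v)$, to write $x-v=\sum_jd^j$. Subtract the nonzero $d^j$ from $x$ one at a time, and stop.*

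**Lemma 6.** *The model is well defined. It produces a descent chain from $x_0$ to $v$ whose number of moves is*

$$O\Big(nm^5\log m\,\Big(m\log m+\log\frac1{\delta(x_0)}\Big)\Big).\tag{11}$$

*Proof* We have $\psi_q(q)=m$, $\psi_q>0$ on $X$, and $|p-p'|_q\leqslant\psi_q(p)+\psi_q(p')$ on $X$. So lemma 5 provides the direction in step 3. The numbers $r_i=s_i[d]/s_i(q)$ satisfy $|r_i|\leqslant1/2$. Hence $q$ remains interior, and

$$B(q+d)-B(q)\geqslant\sum_ir_i-\sum_ir_i^2\geqslant\frac1{4M^2}.\tag{12}$$

Since $0<t\leqslant1$, the point $x$ remains feasible, and it makes a descent move.

In step 4, $s_i(q)$ is multiplied by at least $1-u_i$, where $u_i=\tau s_i(v)/s_i(q)\geqslant0$ and $\sum_iu_i<1/2$. So $q$ again remains interior, and $B(q)$ falls by at most $2\sum_iu_i<1$.

Step 4 is executed at most $R=\lceil\log\Lambda/\log(1+\tau)\rceil=O(m^2\log m)$ times. As $B\leqslant0$, (12) shows that step 3 makes at most

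$$4M^2\Big(R+m\log\frac1{\delta(x_0)}\Big)$$

moves. Thus step 5 is reached.

There $\Lambda t\leqslant1$, so $p\in X$. By (5), the at most $n$ remaining moves are feasible, and $v+d^j\in X$ for every $j$. Since $v$ is the unique minimum point, each nonzero $d^j$ has $f[d^j]>0$. Subtracting it is a descent move. The bound on $M$ now gives (11). Q.E.D.

## § 4. The Number of Descent Moves

**Theorem 1.** *Let $X\subset R^n$ be a polytope with interior points, given by $m$ inequalities with arbitrary real coefficients. Let $f$ be linear and not constant on any edge, with minimum point $v$ and maximum point $u$. Then:*

(i) *Every interior point $x_0$ is joined to $v$ by a descent chain whose number of moves is bounded by (11). This number is $O(nm^6\log^2m)$ when $\delta(x_0)\geqslant2^{-m}/(nm)$, which holds on all but a fraction $2^{-m}$ of the volume of $X$.*

(ii) *The point $u$ is joined to $v$ by a descent chain of $O(nm^6\log^2m)$ moves.*

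(iii) *Every $x_0\in X$ is joined to $v$ by a chain of $O(nm^6\log^2m)$ moves on which $f$ never exceeds $f(x_0)$. All are descent moves, except at most $n-1$ among the first $n$.*

*Proof* The bound in (i) is lemma 6. Take $o$ with $\delta(o)\geqslant1/m$. Every point of $o+(1-2^{-m}/n)(X-o)$ has centrality at least $2^{-m}/(nm)$, and this set has relative volume $(1-2^{-m}/n)^n\geqslant1-2^{-m}$.

For (ii), lemma 3 joins $u$ to $x_0=u+(o-u)/\Lambda$ by at most $n$ moves. Each nonzero term $d^j$ has $u+d^j\in X$, hence $f[d^j]<0$. Since $\delta(x_0)\geqslant1/(m\Lambda)$, we have $\log(1/\delta(x_0))=O(m\log m)$, and lemma 6 completes the chain.

For (iii), we may assume $x_0\ne v$. The polytope $X'=\{x\in X\mid f(x)\leqslant f(x_0)\}$ has interior points and $m+1$ constraints. Take $o'$ of centrality at least $1/(m+1)$ in $X'$; then $f(o')<f(x_0)$.

Apply lemma 3 in $X$ to $x_0$ and $o'$, and make the moves in increasing order of $f[d^j]$. These numbers have a negative sum. So the first move is a descent move, and no partial sum is positive. We arrive at $x_0+(o'-x_0)/\Lambda$, whose centrality in $X'$ is at least $1/((m+1)\Lambda)$.

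Now apply lemma 6 to $X'$, on which $v$ is still the unique minimum point. An edge of $X'$ on which $f$ is not constant does not lie in the cutting hyperplane. Hence every descent move for $X'$ is one for $X$. Q.E.D.

The next result shows that a power of $m$ is unavoidable in (ii), even when the dimension is fixed.

**Theorem 2.** *For every positive multiple $K$ of $10$, there are a polytope in $R^4$ with at most $K^3$ constraints and a linear $f$, not constant on any edge, such that every descent chain from $u$ to $v$ has at least $K/20$ moves.*

*Proof* Put $N=K^2/10$. For $0\leqslant i\leqslant N$, let $P_i\subset R^2$ be the regular $K$-gon with centre $0$, circumradius $1-5i/K^2\geqslant1/2$, and vertices at the angles $(i+2k)\pi/K$. Since $1-\cos(\pi/K)<5/K^2$, the polygon $P_{i+1}$ lies in the interior of $P_i$.

Let $\rho>1$ and $t_i=1-\rho^{-i}$. When $|t|=(1-\beta)t_i+\beta t_{i+1}$ with $0\leqslant\beta\leqslant1$, put

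$$P(t)=(1-\beta)P_i+\beta P_{i+1},\qquad b(t)=(i+\beta)/N.$$

Let $J(t)=[0,1-b(t)]$ for $t\geqslant0$ and $J(t)=[b(t),1]$ for $t\leqslant0$. Define

$$X=\{(y,z,t)\mid |t|\leqslant t_N,\ y\in P(t),\ z\in J(t)\}.$$

The difference $\Delta_i$ of the support functions of $P_i$ and $P_{i+1}$ is positive on the unit circle. Choose $\rho$ so large that $\Delta_i\leqslant\rho\Delta_{i+1}$ there for all $i\leqslant N-2$. Then the support function of $P(t)$ is concave in $t$, and so is that of $J(t)$. Hence $X$ is convex. Each of its $2N$ slabs contributes at most $2K+2$ linear inequalities, so it is a polytope with at most $2N(2K+2)+2\leqslant K^3$ constraints.

Take $f$ close to $t$, with a positive coefficient of $z$, and not constant on any edge. Then $u$ lies in $t=t_N$, where $z=0$, and $v$ lies in $t=-t_N$, where $z=1$.

An edge with $t$ constant is an edge of a product $P(t)\times J(t)$. A descent move in its direction either leaves $z$ unchanged or decreases it.

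Any other edge meets the slices in vertices. Within a slab it therefore lies on a line whose $y$-coordinate runs from a vertex of $P_i$ to a vertex of $P_{i+1}$, while $z$ changes by at most $1/N$. These two vertices are at distance at least $\frac12\sin(\pi/K)\geqslant1/K$. A feasible move changes $y$ by at most $2$ in norm, so a move in this direction changes $z$ by at most $2K/N=20/K$.

Since $z$ must rise from $0$ to $1$, at least $K/20$ moves are needed. Q.E.D.

**Remark.** If $f$ is constant on some edges, a small generic perturbation which keeps a chosen highest extreme point highest gives (i) and (ii), with moves that do not increase $f$ and that end at an optimum point. We have not removed the exceptional moves in (iii). Whether every feasible point admits a pure descent chain with a number of moves polynomial in $n$ and $m$ alone is left open.

## Abstract

Let $X$ be an $n$-dimensional polytope given by $m$ real inequalities, and let $f$ be linear and not constant on any edge. A move is a feasible step, of freely chosen length, parallel to an edge of $X$. From the highest extreme point, and from every well-centred point, the minimum of $f$ can be reached exactly by $O(nm^6\log^2m)$ moves, each of which decreases $f$. From an arbitrary feasible point the same bound holds with at most $n-1$ moves that do not decrease $f$. The bounds involve no condition number or encoding length, and $X$ may be degenerate. In dimension four, descent from the highest extreme point can require $m^{1/3}/20$ moves.
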